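# Recognizing and Constructing Tree Robust Cycle Bases in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Belief Propagation (GBP) on a Loop-Structured Region Graph (SRG) is exact on every spanning tree of a Markov network when its loop regions form a *tree robust* (TR) cycle basis. The characterization of such bases by Gelfand and Welling involves every subset of the basis. We replace it by a local one: a cycle basis of a 3-connected graph is TR if and only if every edge region with counting number at most $-2$ has a node region with counting number $0$. It follows that planar and "star" bases are the only TR bases of 4-connected graphs. For arbitrary graphs we give two polynomial-time algorithms. The first decides whether a given basis is TR. The second constructs a TR basis or determines that none exists, which solves a problem posed by Gelfand and Welling.

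## 1 Introduction

GBP [13] approximates the marginals of a Markov network by passing messages between regions of variables. Its accuracy depends on which regions are used, and several structural principles have been proposed for choosing them.

In [11] the outer regions were taken to be cycles of the network, and the non-singular region graphs of this kind were characterized. Gelfand and Welling [4] added the requirement that GBP be exact whenever the interactions outside a spanning tree are removed. They showed that TR cycle bases meet it, and characterized these bases by a condition on all subsets of cycles. They verified the condition for the faces of a planar graph and for the star construction of [11]. They also asked for an algorithm that finds a TR basis, or at least detects that a graph has none.

Cycle-based region graphs were developed further in [3], where node counting numbers are related to the way basis cycles meet at a vertex. We use that relation below. A related notion in matrix theory is strong unimodularity, which asks that all nonsingular submatrices be triangular up to permutation and can be tested in polynomial time [1, 2]. Tree-robustness constrains only the maximal square submatrices of the cycle-edge matrix, and we do not use those tests. We know of no earlier polynomial-time method for recognizing TR bases or deciding their existence.

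This paper gives both. We first show that a local condition on counting numbers characterizes tree-robustness in 3-connected graphs (Theorem 3). We deduce that the two families of [4] are exhaustive in 4-connected graphs (Corollary 1). We then analyze small separators to obtain a recognition algorithm (Theorem 5) and a construction algorithm (Theorem 6) for all graphs.

## 2 Loop Regions and Tree Robust Cycle Bases

Let $G=(V,E)$ be a connected simple graph. Parallel edges will occur only in auxiliary graphs, where two of them count as a cycle. Cycles are simple, edge sets are added modulo 2, and $\mu(G)=|E|-|V|+1$.

We call the cycles of a cycle basis $\mathcal B$ its *cells*. Each element $Z$ of the cycle space is the sum of a unique set of cells, its *expansion* $U(Z)$. The *unique edge graph* $I(S)$ of a family $S$ of cycles consists of the edges lying in exactly one member of $S$. It is *cyclic* if it contains a cycle.

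DEFINITION 1. *A cycle basis is <u>Tree Robust</u> if, for every spanning tree $T$, its cells can be ordered so that each has an edge lying neither in $T$ nor in an earlier cell.*

THEOREM 1 ([4, Theorem 6]). *A cycle basis $\mathcal B$ is TR iff $I(S)$ is cyclic for every nonempty $S\subseteq\mathcal B$.*

The statement in [4] assumes that the basis is fundamental, which either condition implies. By [4, Theorem 5], the Loop-SRG whose outer regions form a TR basis is tree robust. The two known families are the *face bases*, formed by the bounded faces of a plane graph, and the *star bases*, formed by all triangles through a root adjacent to every other vertex.

Let $d(e)$ be the number of cells containing the edge $e$. We call $e$ *free* if $d(e)=1$ and a *branch edge* if $d(e)\ge3$. Three elementary facts are used throughout.

**(A)** Deleting a free edge $f$ and its cell leaves a cycle basis of $G-f$. It is TR if $\mathcal B$ is.

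**(B)** Let $S$ be the union of the expansions of some cycles. Every edge of those cycles lies in a cell of $S$, and no other edge lies in exactly one cell of $S$.

**(C)** An edge set $K$ that meets every cell evenly is a cut. If, in addition, $W$ and $V\setminus W$ each lie in one component of $G-K$, then $K$ is empty or is the set $\delta(W)$ of edges leaving $W$.

DEFINITION 2. *The <u>Link</u> $L(v)$ of a vertex $v$ has a node for each edge at $v$. Each cell through $v$ gives an arc joining its two edges at $v$. We call $v$ a <u>boundary</u> vertex if $L(v)$ is a forest, and an <u>interior</u> vertex otherwise.*

The node $e$ has degree $d(e)$ in $L(v)$. If $n(v)$ cells pass through $v$, the counting numbers of the Loop-SRG are

$$\kappa_e=1-d(e),\qquad \kappa_v=n(v)-\deg(v)+1. \tag{1}$$

The nodes of a component of $L(v)$ meet every cell evenly. By (C), every link in a 2-connected graph is therefore connected. In that case $\kappa_v$ is the cycle rank of $L(v)$, as in [3, Proposition 3.3]. Thus $\kappa_e\le0\le\kappa_v$, and $\kappa_v=0$ exactly at the boundary vertices.

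## 3 A Local Criterion for Tree Robustness

We begin with a sufficient condition that covers both face bases and star bases.

THEOREM 2. *A cycle basis of any graph is TR if every branch edge has a boundary end.*

*Proof.* Let $S\subseteq\mathcal B$ be nonempty. Form the links using only the cells of $S$ and their edges. The leaves of the link at $v$ are then the edges of $I(S)$ at $v$. Call an edge heavy if it lies in at least three cells of $S$.

Let $O$ be the set of boundary vertices of $\mathcal B$ that lie on cells of $S$. If $v\in O$ meets $h(v)$ heavy edges, its link is a forest with at least $2+h(v)$ leaves. A vertex of degree one in $I(S)$ is outside $O$, and by parity its link has another node of odd degree. That node is a heavy edge whose other end is in $O$. So there are at most $\sum_{v\in O}h(v)$ vertices of degree one. Hence $I(S)$, if nonempty, has average degree at least two and is cyclic.

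If $I(S)$ were empty, then $O$ would be empty and no edge would be heavy. The cells of $S$ would sum to zero, which is impossible. □

For 3-connected graphs the condition is also necessary.

THEOREM 3. *A cycle basis of a 3-connected graph is TR iff every branch edge has a boundary end. Equivalently, every edge $e=uv$ with $\kappa_e\le-2$ has $\kappa_u=0$ or $\kappa_v=0$.*

This can be checked in time linear in the total length of the cells. Necessity is proved in four lemmas.

LEMMA 1. *Let $a,b,c,d$ be distinct vertices in this cyclic order on a cell $C$ of a TR basis. Then $G$ has no two vertex-disjoint paths joining $a$ to $c$ and $b$ to $d$.*

*Proof.* Suppose $P$ and $Q$ are such paths. Some subpath of $P$ joins the two components of $C-\{b,d\}$ and meets $C$ only at its ends. Replace $P$ by it, shorten $Q$ in the same way, and rename the ends.

The path $P$ forms two cycles with the two parts of $C$. Their sum is $C$, so one of them, $Z_P$, has $C\notin U(Z_P)$. Define $Z_Q$ likewise. By symmetry we may assume that they use the parts $abc$ and $bcd$ of $C$.

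Put $S=\{C\}\cup U(Z_P)\cup U(Z_Q)$. By (B), $I(S)$ lies in the union of $P$, $Q$ and the remaining part $da$ of $C$. This union is a path, contradicting Theorem 1. □

DEFINITION 3. *A cycle basis is <u>Polyhedral</u> if its cells are induced cycles and any two cells with more than one common vertex intersect in exactly one edge and its ends.*

LEMMA 2. *A TR basis of a 3-connected graph is polyhedral.*

*Proof.* If a cell $C$ had a chord $uv$, a path in $G-\{u,v\}$ between the two components of $C-\{u,v\}$ would contradict Lemma 1.

Suppose distinct cells $C,C'$ share at least two vertices. Then $C'$ has a subpath that leaves $C$ at $u$ and first returns at $v\ne u$. Its set $Q_1$ of internal vertices is nonempty. If $uv\in E$, both cells contain $uv$, and $C'$ is this subpath together with $uv$, as required.

Otherwise let $P_1,P_2$ be the components of $C-\{u,v\}$, and let $Q_1,Q_2$ be those of $C'-\{u,v\}$. Take a shortest path $R$ from $P_1$ to $P_2$ in $G-\{u,v\}$. By Lemma 1 for $C$, it meets both $Q_1$ and $Q_2$. It therefore has a subpath from $Q_1$ to $Q_2$, which is proper because $Q_1$ avoids $C$. By Lemma 1 for $C'$, this subpath meets both $P_1$ and $P_2$. This contradicts the choice of $R$. □

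In the next lemma a subgraph of a link is identified with its set of cells. It is *even* if all its degrees are even.

LEMMA 3. *Let $e=uv$ be an edge of a connected graph with a polyhedral TR basis. An even subgraph of $L(u)$ and an even subgraph of $L(v)$ have an even number of cells in common.*

*Proof.* Write $\langle Y,Y'\rangle=|Y\cap Y'|\bmod2$, a bilinear form on such pairs. Since cells are induced, every cell through both $u$ and $v$ contains $e$.

Take a counterexample with as few cells as possible. The edge $e$ is not free, since an even subgraph uses it. By (A) and minimality,

$$\langle Y,Y'\rangle=1\ \Longrightarrow\ Y\cup Y'\text{ contains every cell that has a free edge.} \tag{2}$$

By bilinearity we may fix cycles $Y$ of $L(u)$ and $Y'$ of $L(v)$ with $\langle Y,Y'\rangle=1$. Theorem 1 gives a cycle $Z$ of free edges. Call the cells containing an edge of $Z$ *rim cells*. They all belong to $U=U(Z)$ and to $Y\cup Y'$.

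First we show that $u,v\notin Z$. Suppose $u\in Z$. The two edges of $Z$ at $u$ are leaves of $L(u)$, so their cells lie in $Y'\setminus Y$. Both cells contain $e$, so they are distinct and are the two arcs of $Y'$ at $e$. Then $Y\cap Y'$ is empty, a contradiction. The same argument applies to $v$.

Consequently the cells of $U$ through $u$ form an even subgraph $U_u$ of $L(u)$. Define $U_v$ likewise. Since $e\notin Z$, we have $\langle U_u,U_v\rangle=0$.

A rim cell containing $u$ but not $v$ lies in both $Y$ and $U_u$, and so not in $Y+U_u$. If there is such a cell, (2) gives

$$\langle Y,X\rangle=\langle U_u,X\rangle\quad\text{for every even subgraph }X\text{ of }L(v). \tag{3}$$

If there were also a rim cell containing $v$ but not $u$, then (3) and its symmetric version would give $\langle Y,Y'\rangle=\langle U_u,Y'\rangle=\langle U_u,U_v\rangle=0$. We may therefore assume that every rim cell contains $u$.

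Divide $Z$ into maximal paths lying in one cell each. There are at least two, since $u\notin Z$. Where two paths meet at $w$, their cells share $u$ and $w$, and hence the edge $uw$. Each rim cell thus consists of one such path and the two edges from its ends to $u$. These cells sum to $Z$, so they are all of $U$, and none contains $v$. Now (3) applies and gives $\langle Y,Y'\rangle=\langle U_u,Y'\rangle=0$, a contradiction. □

LEMMA 4. *A TR basis of a 3-connected graph has the following properties.*

*(a) Every link is a simple graph, and is either a tree or 2-connected.*

*(b) Every branch edge has exactly one boundary end.*

*(c) An edge is free iff both its ends are boundary vertices.*

*Proof.* Links are simple by Lemma 2. Fix $e=uv$. Divide the cells containing $e$ into $u$-classes according to the component of $L(u)-e$ containing their other edge at $u$. Define $v$-classes likewise.

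Two cells in one $u$-class are the arcs at $e$ of a cycle of $L(u)$. By Lemma 3, if $C$ has a $u$-classmate $C'$ and a $v$-classmate $C''$, both different from $C$, then $C'=C''$.

Next, no nonempty proper subset of the cells at $e$ is both a union of $u$-classes and a union of $v$-classes. Otherwise the corresponding components of $L(u)-e$ and $L(v)-e$ would form a nonempty proper subset of $\delta(\{u,v\})$ meeting every cell evenly. This contradicts (C), because $G-\{u,v\}$ is connected.

If $d(e)\ge2$, some class $J$ therefore has at least two cells. Say it is a $u$-class, so that $u$ is interior. Now let $d(e)\ge3$. If a member of $J$ had a $v$-classmate, $J$ would have size two and would also be a $v$-class, which is excluded. So $J$ is a union of singleton $v$-classes, and hence contains all cells at $e$. Thus $L(u)-e$ is connected, while every arc of $L(v)$ at $e$ is a bridge.

Suppose a link has a block that contains a cycle and is not the whole link. A cut node in this block has degree at least three and meets an arc that is not a bridge. This fits neither end of a branch edge, proving (a). Part (b) follows, since a link with a bridge must now be a tree. A free edge is a leaf of both its links, and any other edge has an interior end as shown above. This proves (c). □

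Theorem 3 follows from Theorem 2 and Lemma 4(b). The connectivity assumption is needed. Join two vertices by four internally disjoint paths $P,Q_1,Q_2,Q_3$ of length three. The cells $P+Q_i$ form a TR basis, but the middle edge of $P$ is a branch edge with two interior ends.

## 4 Planar and Star Bases

We now ask when there are TR bases beyond the two known families. We use MacLane's theorem [7, 8]: a cycle basis of a 2-connected graph with $d(e)\le2$ for all $e$ is a face basis of some plane embedding.

THEOREM 4. *Let $\mathcal B$ be a TR basis of a 3-connected graph $G$. Either $\mathcal B$ is a face basis, or it is a star basis, or there are branch edges $aw,aw'$ such that $\{a,w,w'\}$ separates $G$.*

*Proof.* Assume the first and third alternatives fail. There is then a branch edge, and we let $a$ be its interior end. The link $L(a)$ is 2-connected and is not a cycle. Its arcs therefore divide into paths whose ends are distinct nodes of degree at least three and whose internal nodes have degree two.

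Take one such path, with nodes $aw=e_0,e_1,\dots,e_k=aw'$ and arcs $C_1,\dots,C_k$. By Lemma 4, $L(w)$ and $L(w')$ are trees. Let $K_w$ be the node set of the component of $L(w)-aw$ reached by $C_1$. Then $C_1$ is the only cell meeting $K_w$ oddly. Define $K_{w'}$ from $C_k$ in the same way. The set

$$K=K_w+K_{w'}+\{e_1,\dots,e_{k-1}\}$$

meets every cell evenly.

Put $W=\{a,w,w'\}$. Every edge of $K$ meets $W$, neither $aw$ nor $aw'$ is in $K$, and $G-W$ is connected. By (C), $K$ is empty or equals $\delta(W)$. The node $e_0$ has at least three neighbors in $L(a)$, of which at most two lie on the chosen path. A third neighbor lies in $\delta(W)\setminus K$. Hence $K$ is empty, which forces $k=1$ and $K_w=K_{w'}=\{ww'\}$.

This holds for all the paths. So for every neighbor $w$ of $a$, each component of $L(w)-aw$ is a single edge $ww'$ for which the triangle $aww'$ is a cell. By connectivity, $a$ is adjacent to every other vertex. Thus $\mathcal B$ contains the star basis rooted at $a$ and equals it. □

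COROLLARY 1. *Let $G$ be 4-connected or, more generally, 3-connected with no separating set of three vertices that induces a connected subgraph. Its TR bases are exactly its face bases and star bases. In particular, it has one iff it is planar or has a vertex adjacent to all others.*

For example, toroidal grids and the graphs $K_{m,n}$ with $m,n\ge3$ have no TR basis.

The third alternative of Theorem 4 gives new bases. Glue an octahedron onto a cell of a star basis of $K_5$, and replace that cell by the other seven faces of the octahedron. The result is TR by Theorem 2, although the graph is nonplanar and has no vertex adjacent to all others.

## 5 Recognizing TR Bases in General Graphs

THEOREM 5. *Whether a given cycle basis of an arbitrary graph is TR can be decided in polynomial time.*

Every cycle lies in one block, so by Theorem 1 we may assume that $G$ is 2-connected. We first study separators of size two.

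Suppose a graph is the union of edge-disjoint connected *sides* $G_1,G_2$ sharing exactly two vertices $u,v$. A cycle either lies in one side or *crosses*, in which case it consists of a $u$–$v$ path in each side.

DEFINITION 4. *A side is <u>Spanned</u> if the cells inside it span its cycle space. Equivalently, no cycle of that side has a crossing cell in its expansion.*

LEMMA 5. *Suppose $G_1-\{u,v\}$ is nonempty and connected, and $uv$ is not an edge of $G_1$. For any TR basis of $G_1\cup G_2$, at least one side is spanned.*

*Proof.* Take a counterexample with as few edges as possible, without requiring 2-connectivity. Each $G_i$ contains fewer than $\mu(G_i)$ cells, and the basis has $\mu(G_1)+\mu(G_2)+1$ cells. So at least three cells cross.

Call a free edge $f$ of $G_i$ *removable* if deleting it leaves $G_i$ and $G_1-\{u,v\}$ connected. By (A) and minimality, $G_i-f$ is spanned once the cell of $f$ is deleted. That cell must cross, since otherwise $\mu(G_i)$ and the number of cells in $G_i$ would both drop by one.

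Let $f,f'$ be removable edges of $G_i$. An element of the cycle space of $G_i$ that avoids $f$ is a sum of cells inside $G_i$, so it also avoids $f'$. It follows that $f$ and $f'$ have the same cell. Otherwise, adding the paths in $G_i$ of the cell of $f'$ and of a third crossing cell would give an element containing $f'$ but not $f$.

Now let $Z$ be a cycle of free edges. There are three cases.

- If $Z$ lies in $G_2$ or in $G_1-\{u,v\}$, all its edges are removable. They lie in one crossing cell, which is impossible.
- If $Z$ lies in $G_1$ and passes through $u$, say, its two edges at $u$ are removable. But a crossing cell has only one edge of $G_1$ at $u$.
- If $Z$ crosses, let $f\ne f'$ be its edges in $G_1$ at $u$ and at $v$. Each is avoided by some crossing cell, so each lies on a cycle of $G_1$ and is removable. In particular $u$ has a second edge in $G_1$. As $G_1-\{u,v\}$ is connected, some cycle of $G_1-v$ contains $f$. It avoids $f'$, a contradiction. □

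### 5.1 Projecting onto the Pieces

The *2-sum* of two graphs identifies an edge of each and deletes it. By Tutte's decomposition [10], computable in linear time [5], $G$ is built by 2-sums from *pieces* arranged in a tree. Each piece is a simple 3-connected graph, a cycle of length at least three, or a bond of at least three parallel edges. Adjacent pieces share a *virtual edge*, and are never both cycles or both bonds.

A virtual edge divides $G$ into two sides. At least one of its two pieces is not a bond, and the side containing that piece satisfies the hypothesis of Lemma 5. So if $\mathcal B$ is TR, every virtual edge has a spanned side. This can be tested by counting cells, and we assume it for the rest of the section.

*Mark* each virtual edge in one of its two pieces, choosing a piece on a spanned side. If both sides are spanned, choose a piece that is not a cycle. For a virtual edge $t$ of a piece $H$, let $F_t$ be the side away from $H$. If $t$ is not marked in $H$, then $F_t$ is spanned. If it is marked in $H$, then for every $Z$ in the cycle space,

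$$Z\text{ has no edge in }F_t\ \Longrightarrow\ \text{no cell of }U(Z)\text{ crosses }t. \tag{4}$$

The *projection* of a cycle onto $H$ replaces each of its paths across a side $F_t$ by $t$. It is empty if the cycle lies inside some $F_t$. Projection extends to a linear map of cycle spaces. It is defined in the same way for the 2-sum of any subtree of pieces.

DEFINITION 5. *A <u>Selection</u> at $H$ consists of all cells whose projections are nonempty and have no edge marked in $H$, together with one cell crossing each edge marked in $H$.*

LEMMA 6. *No cell crosses two edges marked in $H$. The projections of a selection form a cycle basis of $H$ in which the marked edges are free and lie in different cells.*

*Proof.* Suppose a cell $C$ crosses marked edges $t\ne t'$. If $H$ is a cycle, the same cells cross $t$ and $t'$. Then (4) shows that $F_{t'}$ is spanned, contrary to our marking rule. Otherwise $H-t'$ has a cycle through $t$. Lift it to a cycle $Z$ of $G$ using the path of $C$ in $F_t$. By (4), $C$ belongs to neither $U(Z)$ nor $U(Z+C)$, which is impossible.

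Every virtual edge is crossed by some cell. So selections exist, and each crosses every marked edge exactly once.

Suppose the projections of a nonempty subset $S$ of a selection sum to zero. Then $S$ crosses no marked edge. The sum of $S$ is therefore a sum of cycles inside spanned sides $F_t$, and hence of cells inside those sides. This contradicts the independence of $\mathcal B$.

Finally, take a cycle of $H$ and cancel its marked edges using the selected cells. Lift the result to an element $Z$ of the cycle space of $G$ that avoids $F_t$ for all marked $t$. By (4), every cell of $U(Z)$ with nonempty projection is in the selection. So the projections span. □

LEMMA 7. *Let $S$ be a nonempty family of cycles in a 2-sum along $t$, of which $k$ cross. Let $S_1,S_2$ be the families of nonempty projections onto the two summands, counted with multiplicity. Then $I(S)$ is cyclic in each of these cases:*

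*(a) $k\ge2$ and $I(S_1)$ is cyclic;*

*(b) $k\le1$ and $I(S_i)$ is cyclic for each nonempty $S_i$.*

*Proof.* A cycle of $I(S_i)$ avoiding $t$ is a cycle of $I(S)$. The given cycles all avoid $t$ unless $k=1$. If $k=1$ and both contain $t$, take their sum. □

LEMMA 8. *The basis $\mathcal B$ is TR iff every selection at every piece projects to a TR basis.*

*Proof.* Let $\mathcal B$ be TR and let $S$ be a nonempty subset of a selection at $H$. Consider a virtual edge $t$ of $H$ crossed by at least two cells of $S$. It is unmarked, so $F_t$ is spanned. Add to $S$ the expansions of all cycles in the union of the paths of these cells in $F_t$. The added cells lie inside $F_t$. An edge on some but not all of the paths lies on one of those cycles. Hence, by (B), no edge of $F_t$ is unique in the enlarged set.

Do this for every such $t$. In each other side $F_t$ the enlarged set uses at most one path. A cycle of its unique edge graph thus projects to a cycle of unique edges of the projections of $S$.

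For the converse we prove the following by induction on the size of a subtree of pieces. Let $S\subseteq\mathcal B$ have a nonempty projection onto the subtree. Suppose each virtual edge that leaves the subtree and is marked inside it is crossed at most once by $S$. Then the projections of $S$ have a cyclic unique edge graph.

For a single piece, the cells of $S$ with nonempty projection lie in a selection, so the claim holds. Otherwise split the subtree at a virtual edge, taking as the second part the one in which it is marked. The induction hypothesis supplies the cycles required by Lemma 7. Applied to the whole tree, the claim shows that $\mathcal B$ is TR. □

### 5.2 The Test

*Proof of Theorem 5.* Reject if some virtual edge has no spanned side. Otherwise apply Lemma 8.

The basis of a cycle is TR. So is every basis of a bond: independent 2-cycles form a forest on the edges of the bond, and two leaves give a cycle of unique edges.

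At a 3-connected piece $H$, Theorem 3 says that a selection fails exactly when its projections satisfy

$$d(uv)\ge3,\qquad n(u)\ge\deg_H(u),\qquad n(v)\ge\deg_H(v)$$

for some edge $uv$. Fix $uv$. The triple $(d(uv),n(u),n(v))$ is a fixed vector plus one contribution for each marked edge. By Lemma 6 these contributions are chosen independently. Process the marked edges in turn, keeping the set of attainable triples. This set has size at most $(\mu(G)+1)^3$, so the test is polynomial. □

## 6 Constructing TR Bases in General Graphs

THEOREM 6. *There is a polynomial-time algorithm that, given any graph, outputs a TR cycle basis or correctly reports that none exists.*

We again work block by block. We reduce the problem first to the pieces, and then to graphs whose only relevant bases are face bases and star bases.

### 6.1 Reduction to 3-Connected Graphs

Call a piece with marked edges *feasible* if it has a TR basis in which these edges are free and lie in different cells.

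LEMMA 9. *A 2-connected graph has a TR basis iff each virtual edge can be marked in one of its two pieces so that all pieces are feasible.*

*Proof.* Necessity follows from Lemmas 5, 6 and 8. For sufficiency, perform the 2-sums one at a time. Suppose the summands have bases $\mathcal B_1,\mathcal B_2$, and $t$ is marked in the second, where its cell is $Q+t$. Replace $t$ by $Q$ in the cells of $\mathcal B_1$, and add the other cells of $\mathcal B_2$.

By Lemma 7, every nonempty subfamily has a cyclic unique edge graph. The family is therefore independent, and it has the size of a basis. Since $Q$ has no marked edge, the remaining marked edges stay free and in different cells. □

A cycle is feasible iff it has at most one marked edge. A bond is feasible iff it has an unmarked edge: pair that edge with each of the others. In a 3-connected piece, free edges always lie in different cells, since two free edges of one cell would form a cut by (C).

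It remains to handle 3-connected graphs with prescribed free edges. We solve a slightly more general problem.

DEFINITION 6. *Given a 3-connected graph $G$ and capacities $c(e)\in\{1,2,\infty\}$, a <u>Solution</u> is a TR basis with $d(e)\le c(e)$ for all $e$.*

### 6.2 Reduction to Planar and Star Bases

LEMMA 10. *Suppose $aw,aw'$ are edges of infinite capacity, $ww'\notin E$, and $W=\{a,w,w'\}$ separates $G$. Give $ww'$ capacity 2. Then $G$ has a solution iff $G+ww'$ has one.*

*Proof.* Take a solution for $G+ww'$. If $ww'$ is free, apply (A). Otherwise replace its two cells by their sum, which is a cycle by Lemma 2. Every unique edge graph of the new basis is one of the old basis, and no value $d(e)$ increases.

Conversely, take a solution for $G$. If a cell contains $w$ and $w'$, split it along the new edge. This only subdivides one arc in each of two links, so Theorem 3 applies.

Otherwise, a cell through $w$ that avoids $aw$ contains neither $a$ nor $w'$. Its two edges at $w$ therefore lead to the same component of $G-W$. Since $w$ has a neighbor in every component, $L(w)-aw$ is disconnected. Hence $d(aw)\ge2$, and by Lemma 4, $w$ is a boundary vertex and $a$ is interior. Likewise $w'$ is a boundary vertex.

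Add the triangle $aww'$ as a cell. The links at $w,w'$ each gain a leaf, so the set of boundary vertices is unchanged. Among the old edges, $d$ increases only at $aw$ and $aw'$. By Theorem 3 we have a solution. □

Apply Lemma 10 until it no longer applies, and call the resulting graph $G$. Next we split along separating triangles.

LEMMA 11. *Let $G=G'\cup G''$, where $G'$ and $G''$ are connected and intersect in a triangle $\Delta$. If $\mathcal B',\mathcal B''$ are cycle bases of $G',G''$ and at least one contains $\Delta$, then their multiset union, less one copy of $\Delta$, is a cycle basis of $G$. Every basis of induced cycles arises in this way. The counting numbers satisfy $\kappa=\kappa'+\kappa''$, with absent terms read as zero.*

*Proof.* The cycle spaces of $G'$ and $G''$ together span that of $G$, and $\mu(G)=\mu(G')+\mu(G'')-1$. The stated family spans and has this size. Additivity follows from (1).

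Conversely, each induced cycle lies in $G'$ or $G''$. If $\Delta$ is a cell, counting shows that the cells in each part form a basis of that part. If it is not, the cells in one part form a basis and the other part is one cell short. The first part spans $\Delta$, so $\Delta$ is independent of the cells of the second and completes them to a basis. □

Splitting repeatedly gives induced subgraphs without separating triangles, which we call *atoms*. Since we split along cliques, a separator of a part also separates $G$. All parts are therefore 3-connected.

For each split, join two atoms containing its triangle, one from each part, and label the connection by that triangle. This gives a tree. The atoms containing any given vertex, edge or triangle form a subtree. For an atom $A$, the neighborhood of each component of $G-A$ is a triangle of $A$.

By Lemmas 2 and 11, a solution $\mathcal B$ induces a basis $\mathcal B_A$ on each atom, which includes all cells of $\mathcal B$ inside $A$. Counting numbers add, and $\kappa_e\le0\le\kappa_v$ in every atom. So $\mathcal B_A$ inherits both the criterion of Theorem 3 and the capacity bounds.

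The third alternative of Theorem 4 cannot hold for $\mathcal B_A$. Its two branch edges would have infinite capacity, so its three vertices would by now form a separating triangle of $A$. Thus *each $\mathcal B_A$ is a face basis or a star basis*.

### 6.3 Assembling the Atoms

Write $d_A(e)$ for the number of cells of $\mathcal B_A$ containing $e$. Given $O\subseteq V$, define the *budget*

$$b(e)=\begin{cases}0&\text{if both ends of }e\text{ are in }O,\\ c(e)-1&\text{if exactly one end is in }O,\\ \min\{c(e)-1,\,1\}&\text{otherwise.}\end{cases}$$

LEMMA 12. *The graph $G$ has a solution iff there are a set $O\subseteq V$ and a face or star basis $\mathcal B_A$ for each atom such that:*

*(i) each labeling triangle is missing from $\mathcal B_A$ for at most one atom $A$ containing it;*

*(ii) every vertex of $O$ in $A$ is a boundary vertex of $\mathcal B_A$;*

*(iii) $\sum_{A\ni e}(d_A(e)-1)\le b(e)$ for every edge $e$;*

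*(iv) all boundary vertices of $\mathcal B_A$ lie in $O$, unless $\mathcal B_A$ is a face basis whose outer face is a triangle.*

*Proof.* Given such data, (i) allows us to glue the bases along the tree by Lemma 11. By additivity and (ii), the vertices of $O$ are boundary vertices of the result. By (iii), the capacities are respected and every branch edge has an end in $O$. Theorem 2 shows that this is a solution.

Conversely, take a solution $\mathcal B$, its induced bases, and its set $O$ of boundary vertices. A triangle in $r$ atoms has $r-1$ copies removed in the gluing, which gives (i). Conditions (ii) and (iii) follow from additivity and Lemma 4.

For (iv), let $v$ be a boundary vertex of $\mathcal B_A$ that is interior in $\mathcal B$. A branch edge of $\mathcal B_A$ at $v$ would be a branch edge of $\mathcal B$ with two interior ends. So the link of $v$ in $\mathcal B_A$ is a path, with at least three nodes.

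Let $g$ be an internal node of this path. Deleting $g$ does not disconnect the link of $v$ in $\mathcal B$, by Lemma 4(a). Every cell not inside $A$ is induced, so it lies in one component of $G-A$ together with its neighboring triangle. Hence one of these triangles has its two edges at $v$ on opposite sides of $g$. This triangle $\Delta$ is not in $\mathcal B_A$.

If $\mathcal B_A$ is a face basis, the non-separating triangle $\Delta$ bounds a face, which must be the outer face. If $\mathcal B_A$ is a star basis with root $a$, then $\Delta$ avoids $a$, and $\deg_A(v)=d_A(av)+1=3$. The neighbors of $v$ form a triangle, which does not separate $A$. So $A=K_4$, and $\mathcal B_A$ is the face basis with outer face $\Delta$. □

LEMMA 13. *Data satisfying (i)–(iv) can be found, or shown not to exist, in polynomial time.*

*Proof.* The faces of a 3-connected planar graph are uniquely determined [12] and can be found in polynomial time [6, 8]. By (ii) and (iv), $O\cap V(A)$ is either the set of boundary vertices of $\mathcal B_A$ or a subset of its outer triangle. So each atom has only linearly many choices of the pair $(\mathcal B_A,\,O\cap V(A))$.

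Root the tree. The *state* of a choice of data on a subtree, attached to its parent along $\Delta$, records:

- the set $O\cap V(\Delta)$;
- the partial sums in (iii) for the three edges of $\Delta$, truncated at 2;
- whether an atom of the subtree that contains $\Delta$ omits it from its basis.

There are boundedly many states, and they contain all that is relevant outside the subtree. We compute the attainable states from the leaves upward.

At an atom $A$, try each pair and subtract $d_A(e)-1$ from each budget, rejecting negative values. A remaining budget of 1 requires an edge that is free in $\mathcal B_A$ and has an end outside $O$. By Lemma 4(c) and (iv), only the three edges of an outer triangle can be of this kind. All other remaining budgets are $0$ or $\infty$, and can be checked for each child separately.

Now process the children in turn, taking those with the same label consecutively. For each child, choose an attainable state consistent with $O\cap V(A)$. We need only remember the truncated sums on the outer triangle and on the parent label, and the omission counts for the parent label and the current label. This is a bounded amount of information, so all its attainable values can be tabulated. At the root we accept if some choice survives, and recover the data by tracing back. □

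---
**Algorithm: Construct TR Basis**

---
**Input**: Graph $G$
**Output**: A TR cycle basis of $G$, or "none"

1. Compute the tree of pieces of each block containing a cycle, and root it.
2. Process the pieces from the leaves upward. At a piece $H$, mark the edge to each child in that child if its subtree admits this. Otherwise mark it in $H$.
3. Test $H$ for feasibility with and without a mark on the edge to its parent, if any. If $H$ is 3-connected, give marked edges capacity 1 and other edges capacity $\infty$, and apply Lemmas 10–13.
4. If some piece is infeasible even without a mark on its parent edge, output "none".
5. Otherwise take the bases for the resulting marks, delete the added edges as in Lemma 10, and combine the pieces as in Lemma 9.

---

*Proof of Theorem 6.* Removing a mark cannot make a piece infeasible. By induction from the leaves, the rule in step 2 therefore finds a marking as in Lemma 9 whenever one exists. Each piece is tested at most twice. Each test adds at most $|V|^2$ edges, finds separating triples by enumeration, and runs the procedure of Lemma 13. The total time is polynomial. □

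## 7 Conclusion

In 3-connected graphs, tree-robustness of a cycle basis can be read from the counting numbers of its Loop-SRG. All such bases come from face bases and star bases, by gluing along triangles and deleting edges that lie in at most two cells. In arbitrary graphs, TR bases can be recognized and constructed in polynomial time.

These results are structural. When a graph has no TR basis, the guarantee of [4] is unavailable, but we make no claim about the numerical accuracy of GBP. For such graphs it would be useful to find a largest subgraph with a TR basis, to serve as the core of the ear construction in [4]. Another direction is to combine our criterion with interaction strengths, as used in region pursuit [9].

## References

[1] M. Conforti and M. R. Rao. Structural properties and recognition of restricted and strongly unimodular matrices. *Mathematical Programming*, 38:17–27, 1987.

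[2] Y. Crama, P. L. Hammer, and T. Ibaraki. Strong unimodularity for matrices and hypergraphs. *Discrete Applied Mathematics*, 15:221–239, 1986.

[3] C. Furtlehner and A. Decelle. Cycle-based cluster variational method for direct and inverse inference. arXiv:1602.03102, 2016.

[4] A. E. Gelfand and M. Welling. Generalized belief propagation on tree robust structured region graphs. In *Proceedings of UAI*, pages 296–305, 2012. arXiv:1210.4857.

[5] J. E. Hopcroft and R. E. Tarjan. Dividing a graph into triconnected components. *SIAM Journal on Computing*, 2:135–158, 1973.

[6] J. E. Hopcroft and R. E. Tarjan. Efficient planarity testing. *Journal of the ACM*, 21:549–568, 1974.

[7] S. MacLane. A combinatorial condition for planar graphs. *Fundamenta Mathematicae*, 28:22–32, 1937.

[8] B. Mohar and C. Thomassen. *Graphs on Surfaces*. Johns Hopkins University Press, 2001.

[9] M. Welling. On the choice of regions for generalized belief propagation. In *Proceedings of UAI*, pages 585–592, 2004.

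[10] W. T. Tutte. *Connectivity in Graphs*. University of Toronto Press, 1966.

[11] M. Welling, T. Minka, and Y. W. Teh. Structured region graphs: Morphing EP into GBP. In *Proceedings of UAI*, 2005. arXiv:1207.1426.

[12] H. Whitney. Congruent graphs and the connectivity of graphs. *American Journal of Mathematics*, 54:150–168, 1932.

[13] J. S. Yedidia, W. T. Freeman, and Y. Weiss. Constructing free energy approximations and generalized belief propagation algorithms. Technical Report TR-2002-35, MERL, 2002.
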